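\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{mdframed}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fM}{\mathfrak{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One Growing Sample Suffices: Recovering a Smooth Closed Manifold\\
from the Eigenvalues of Nested Random Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bogomolny, Bohigas and Schmit showed that the eigenvalues of a random distance
matrix reflect the dimension and the symmetry of the sampled manifold, and
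Halperin's I-BBS method uses them to identify latent spheres. Behind both lies a
question of Vershik: do the spectra of the growing distance matrices
$M_1,M_2,\dots$ of an i.i.d.\ sample determine the space? We prove that for
smooth closed manifolds they do, and that a single realisation is enough. The
manifold is connected and $C^\infty$. It carries either a geodesic distance or
the distance inherited from a Euclidean space or a sphere, and it is sampled with
a bounded density of full support. We give one rule, with no knowledge of the
dimension or of the model, which takes the exact spectra of $M_t$ for all large
$t$ and almost surely returns the manifold, its distance and its sampling
measure. On every other complete separable metric probability space the rule
almost surely reports that the space is not in this class. The limiting spectrum
alone cannot do this, even on the round sphere $S^2$. The result is an
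identifiability theorem and comes with no rate of convergence.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

High-dimensional data often lie on a manifold, and often only their pairwise
distances are available. Bogomolny, Bohigas and Schmit (BBS) \cite{BBS1,BBS2}
found that the eigenvalues of the distance matrix display the dimension of the
manifold through power laws, and its symmetry through multiplets. Halperin
\cite{Halperin} turned these signatures into an inference method, I-BBS, which
names a latent sphere and a noise model from a single observation. That method
selects from a list of symmetric candidates and assumes uniform sampling. We ask
what the eigenvalues of one sample determine when there is no list, no symmetry
and no uniformity.

The question goes back to Vershik \cite{Vershik}. A \emph{metric triple}
$\cX=(X,\rho,\mu)$ is a complete separable metric space with a Borel probability
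measure of full support. Two triples are \emph{isomorphic} if there is a
measure-preserving isometry between them. Draw $x_1,x_2,\dots$ independently from
$\mu$ and put
\[
M_t=\bigl(\rho(x_i,x_j)\bigr)_{i,j\le t},\qquad
\Lambda^{(t)}=\text{the eigenvalues of }M_t .
\]
The spectra $\Lambda^{(t)}$ form a random interlacing triangular array. Vershik
asked whether this array determines the triple \cite[Sec.~1.1.4]{VVZ}. He and
Petrov \cite{VP} expected a negative answer in general, and asked whether the
answer is positive in any sufficiently rich class of metrics.

We answer this for smooth closed manifolds, using one realisation of the array in
place of its law. Let $\fM$ be the class of triples, taken up to isomorphism, in
which
\begin{itemize}
\item $X$ is a closed connected $C^\infty$ manifold of any dimension $n\ge1$;
\item $\rho$ is either the geodesic distance of a $C^\infty$ Riemannian metric,
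or the ambient distance under a $C^\infty$ embedding of $X$ in some $\R^D$ or
some unit sphere $S^{D-1}$, where it is $\arccos(x\cdot y)$;
\item $\mu$ has full support and a bounded density with respect to volume.
\end{itemize}

\begin{theorem}\label{thm:main}
There is a rule $\mathcal R$, defined in Algorithm~1, which assigns to every
sequence of spectra either an element of $\fM$ or the answer ``none'', and whose
output is unchanged if finitely many spectra are altered, such that for every
metric triple $\cX$, almost surely,
\[
\mathcal R\bigl(\Lambda^{(1)},\Lambda^{(2)},\dots\bigr)=
\begin{cases}
\cX & \text{if }\cX\in\fM,\\
\text{``none''} & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\textup{(a)} If $\cX\in\fM$ and $\cX'$ is any metric triple not isomorphic to it,
then for every $t_0$ the laws of $(\Lambda^{(t)})_{t\ge t_0}$ under $\cX$ and
$\cX'$ are mutually singular.

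\textup{(b)} For data on a closed connected $C^\infty$ sub-manifold of
$S^{D-1}$, with a bounded density of full support, one realisation of the spectra
almost surely determines the law of the data up to a linear isometry of its span.
\end{corollary}

Part (b) applies to both generative models of \cite{Halperin}, and allows
non-uniform sampling (see Sec.~\ref{sec:models} for the precise range).

The obstacle is that the spectra lose one sign per eigenvector each time a point
is added. The proof overcomes this loss in three steps.
\begin{enumerate}
\item \emph{The spectrum locates a new point.} Once the sample is large, its own
fluctuations break every symmetry of the manifold. The change in finitely many
traces then determines where the new point was added, provided the manifold and
the earlier points are known.
\item \emph{A smooth explanation has a short description.} Suppose some manifold
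and some sequence of points on it reproduce the observed spectra. Then the first
$N$ points can be followed step by step from the spectra, given only
$\varepsilon N$ bits of side information.
\item \emph{Such an explanation also explains the reordered sample.} With so few
bits it cannot have anticipated the order in which the points arrived. It must
therefore also reproduce the spectra that a different order would have produced,
and these determine the distances.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:nutshell} reviews what nested spectra record.
Section~\ref{sec:models} describes the forward problem and carries out the first
step. Section~\ref{sec:inverse} treats the inverse problem and proves
Theorem~\ref{thm:main}. Section~\ref{sec:discussion} discusses scope and
Section~\ref{sec:summary} summarises. Appendices~\ref{app:geometry},
\ref{app:separation} and~\ref{app:gaps} contain the geometric and probabilistic
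estimates.

\subsection{Related work}

By the Gromov--Vershik theorem \cite{Gromov}, \cite[Thm.~6]{Vershik}, two metric
triples are isomorphic if the matrices $M_m$ have the same law for every $m$. We
use this at the very end. That theorem, like the methods that reconstruct a
manifold from noisy distances \cite{FILN}, needs the matrix entries.

Koltchinskii and Gin\'e \cite{KG} proved that for a square-integrable kernel the
spectrum of $M_t/t$ converges almost surely, in $\ell^2$, to that of the integral
operator, and they studied its fluctuations. The splitting of multiplets at order
$t^{-1/2}$, which we quantify in Appendix~\ref{app:gaps}, appears there and in
\cite{BBS1,Halperin}. Vershik and Petrov \cite{VP} showed that without square
integrability the limit need not be deterministic. Maci\k{a}\.zek and Smilansky
\cite{MS} recover a symmetric matrix from the spectra of its nested minors
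together with additional sign data. No sign data are given here.

Two ideas are borrowed from other fields. That a finite-dimensional set is
embedded by sufficiently many generic measurements is the principle of
\cite{SYC}; here the sample supplies the genericity. That a short description
which fits random data must also predict them is the principle of
minimum-complexity estimation \cite{BC}.

\section{Nested spectra in a nutshell}
\label{sec:nutshell}

We first fix notation for a bounded triple. Write $\rho_x=\rho(x,\cdot)$, let
$\nu_t$ be the empirical measure of $x_1,\dots,x_t$, and set
\[
T_\nu h(x)=\int\rho(x,y)h(y)\,d\nu(y),\qquad T=T_\mu,\qquad T_t=T_{\nu_t}.
\]
We identify $T_t$ with the matrix $M_t/t$, and write
$b_x=(\rho(x,x_i))_{i\le t}$.

Adding the point $x=x_{t+1}$ borders $M_t$ by $b_x$, so
\begin{equation}
\frac{\det(z-M_{t+1})}{\det(z-M_t)}=z-b_x^\top(z-M_t)^{-1}b_x .
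\label{eq:schur}
\end{equation}
The residues give the length of the projection of $b_x$ on each eigenspace of
$M_t$. Two consecutive spectra therefore determine $M_{t+1}$ in a suitable
orthonormal eigenbasis of $M_t$. They do not tell us how that basis is oriented.

We will mostly use the increments of traces. Let $M_t[x]$ and $M_t[x,y]$ be the
distance matrices obtained by adding one or two arbitrary points to
$x_1,\dots,x_t$. For $j\ge0$ define
\[
Q_{t,j}(x)=\frac{\tr M_t[x]^{j+2}-\tr M_t^{j+2}}{(j+2)\,t^{j+1}},\qquad
Q_{t,j}(x,y)=\frac{\tr M_t[x,y]^{j+2}-\tr M_t^{j+2}}{(j+2)\,t^{j+1}},
\]
and let $Q_t=(Q_{t,0},\dots,Q_{t,J})$, where $J$ will be specified. Note that
$Q_t(x,y)=Q_t(y,x)$. Expand the traces over closed walks. Only $O(t^j)$ walks
visit the new points more than once, so
\begin{equation}
Q_{t,j}(x)=\langle\rho_x,T_t^j\rho_x\rangle_{\nu_t}+O(1/t),\qquad
Q_t(x,y)=Q_t(x)+Q_t(y)+O(1/t).
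\label{eq:Qexp}
\end{equation}
The remainders also have Lipschitz constants $O(1/t)$, and all constants depend
only on $J$ and the diameter. For $j=0$ there is an exact identity,
\begin{equation}
Q_{t,0}(x,y)-Q_{t,0}(x)-Q_{t,0}(y)=\rho(x,y)^2/t .
\label{eq:square}
\end{equation}
With $x=x_{t+1}$ and $y=x_{t+2}$, the spectra give the first two terms on the
left. The third is missing: it would have been observed had the two points
arrived in the opposite order.

The limiting spectrum, which contains the BBS multiplets and the delocalised
power law, is too coarse for our purpose.

\begin{proposition}\label{prop:iso}
There is a continuum of pairwise non-isomorphic triples in $\fM$, all on the
round sphere $S^2$, whose operators $T$ have the same nonzero eigenvalues with
the same multiplicities.
\end{proposition}

\begin{proof}
Let $\sigma$ be the uniform measure and $d\mu=(1+h)\,d\sigma$, where $h$ is a
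small spherical harmonic of degree three. By \cite{BBS2},
$\rho=\sum_k a_k\,\varphi_k\otimes\varphi_k$, where $\varphi_0=1$, the other
$\varphi_k$ are orthonormal harmonics of odd degree, and $a_k$ depends only on
the degree. Thus $\tr T^j=\tr(AC)^j$ for $j\ge2$, with
$A=\operatorname{diag}(a_k)$ and $C_{kl}=\int\varphi_k\varphi_l\,d\mu$. By
parity, $C$ is the identity except for the entries
$C_{0k}=C_{k0}=\int\varphi_kh\,d\sigma$, $k\ne0$. Orthogonal maps of the
seven-dimensional space of cubic harmonics commute with $A$, so the traces depend
only on $\|h\|_{L^2(\sigma)}$. The harmonics of a given norm form a
six-dimensional sphere, whereas $O(3)$ has dimension three.
\end{proof}

\section{Generative models and their regular samples}
\label{sec:models}

Both models of \cite{Halperin} belong to $\fM$ when $d\ge2$ and $D-d\ge2$. The
Residual Sphere Mixture with noise level $0<\varepsilon<1$ lives on the
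sub-manifold $\sqrt{1-\varepsilon^2}\,S^{d-1}\times\varepsilon S^{D-d-1}$ of
$S^{D-1}$. A Free Spectral Mixture with finitely many nonzero coefficients, among
them $\beta_{10}$ and $\beta_{01}$, embeds $S^{d-1}\times S^{D-d-1}$ in a larger
sphere by spherical harmonics. In the rest of this section $\cX$ is an arbitrary
element of $\fM$.

\subsection{Differences of distance functions}

Let $\Sigma\subset X\times X$ consist of the diagonal, together with the pairs of
cut points in the geodesic case and the antipodal pairs in the spherical case.
This set is closed and $\rho$ is smooth outside it. Each slice $\Sigma_x$ is
$\mu$-null and has $x$ as an isolated point.

Let $\cP$ be the compact space obtained from $X\times X$ by replacing the
diagonal with the unit tangent bundle. For a pair $p=(x,\tilde x)$ of distinct
points put
\[
\alpha_p=\frac{\rho_{\tilde x}-\rho_x}{\rho(x,\tilde x)},\qquad
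\beta_p=\rho_{\tilde x}+\rho_x .
\]
For a unit vector $p$ at $x$, let $\alpha_p(y)$ be the derivative of
$\rho(\cdot,y)$ along $p$, defined for $y\notin\Sigma_x$, and let
$\beta_p=2\rho_x$. In this case $\alpha_p(y)\to\mp1$ as $y$ approaches $x$ from
the direction $\pm p$. Always $|\alpha_p|\le1$, and by dominated convergence
$p\mapsto\alpha_p$ is continuous from $\cP$ to $L^2(\mu)$.

\begin{lemma}\label{lem:geom}
\textup{(a)} No $\rho_x$ lies in $T(L^2(\mu))$, and $T\alpha_p\ne0$ for every
$p\in\cP$.

\textup{(b)} There is $C_0$ such that, for every $t\ge2$, the pairs
$p=(x,\tilde x)$ of distinct points can be divided into at most $t^{C_0}$ cells
as follows. Within a cell, $x$ and $\tilde x$ vary by at most $1/t$. So does
$\alpha_p(y)$, for all $y$ outside a set of measure at most $1/t$ that depends
only on the cell.
\end{lemma}

The proof is in Appendix~\ref{app:geometry}.

\subsection{Regular sequences}

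Given a threshold $\theta>0$, we call the eigenvalues of $T_t$ outside
$[-\theta,\theta]$ its \emph{top} eigenvalues. Let $\psi_1,\dots,\psi_K$ be
corresponding eigenfunctions, orthonormal in $L^2(\nu_t)$ and extended to $X$ by
the eigenvalue equation, and put $\Psi_t=(\psi_1,\dots,\psi_K):X\to\R^K$.

\begin{definition}\label{def:regular}
A sequence $(x_t)$ in a triple of $\fM$ is \emph{regular} if it has the following
properties.
\begin{enumerate}
\item[(R0)] For every $m$, the blocks $(x_{km+1},\dots,x_{km+m})$, $k\ge0$, are
equidistributed for $\mu^{\otimes m}$.
\item[(R1)] For some $J$ and all large $t$,
\[
|Q_t(x)-Q_t(\tilde x)|\ge t^{-3/4}\rho(x,\tilde x)\qquad\text{for all }x,\tilde x.
\]
\item[(R2)] For every compact $\cG\subset X^2\setminus\Sigma$ there are $J$ and
$\delta>0$ such that, for all large $t$,
\[
|Q_t(x,\tilde y)-Q_t(\tilde x,y)|\ge
t^{-3/4}\bigl(\rho(x,\tilde x)+\rho(y,\tilde y)\bigr)
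\]
whenever $(x,y)\in\cG$ and $\rho(x,\tilde x),\rho(y,\tilde y)\le\delta$.
\item[(R3)] There are $K$ and $\theta,c>0$ such that, for all large $t$, $T_t$
has exactly $K$ top eigenvalues, no eigenvalue has modulus within $c$ of
$\theta$, and $|\Psi_t(x)-\Psi_t(\tilde x)|\ge c\,\rho(x,\tilde x)$ for all
$x,\tilde x$.
\item[(R4)] Call a time $t$ \emph{resolved} if these $K$ eigenvalues are at
mutual distance at least $t^{-3/4}$. The number of unresolved times $t\le N$ is
$O(N^{1-c})$.
\end{enumerate}
\end{definition}

Properties (R1) and (R2) persist when $J$ is increased.

\begin{proposition}\label{prop:regular}
An i.i.d.\ sample from a triple of $\fM$ is almost surely regular.
\end{proposition}

Property (R0) is the law of large numbers. Properties (R1)--(R3) are proved in
Appendix~\ref{app:separation} and (R4) in Appendix~\ref{app:gaps}. We give the
central lemma here.

\subsection{Sampling fluctuations break all symmetries}

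On a uniformly sampled sphere the limit of $Q_t(x)$ does not depend on $x$, so
(R1) must come from the fluctuations of $\nu_t$. We need to know that they act in
many independent directions.

For $\omega=(a,p,b,q)$ with $|a|+|b|=1$ and $p,q\in\cP$, define
\begin{align*}
H_j(\omega;\nu)&=a\,\langle\alpha_p,T_\nu^j\beta_p\rangle_\nu
+b\,\langle\alpha_q,T_\nu^j\beta_q\rangle_\nu,\\
f_j^\omega&=\sum_{i=0}^j\Bigl[a\,(T^i\alpha_p)(T^{j-i}\beta_p)
+b\,(T^i\alpha_q)(T^{j-i}\beta_q)\Bigr].
\end{align*}
The function $f_j^\omega$ is the first variation of $H_j(\omega;\nu)$ at
$\nu=\mu$. Call $\omega$ \emph{admissible} if $b=0$, or if $p$ and $q$ are unit
vectors at points $x,y$ with $(x,y)\notin\Sigma$.

\begin{lemma}\label{lem:rank}
If $\omega$ is admissible, then either $H_j(\omega;\mu)\ne0$ for some $j$, or the
functions $f_0^\omega,f_1^\omega,\dots$ span an infinite-dimensional subspace of
$L^\infty(\mu)$.
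\end{lemma}

\begin{proof}
Suppose that all $H_j(\omega;\mu)$ vanish and that the complex span $V$ is
finite-dimensional. For $\zeta$ in the upper half-plane let
$R=\zeta(\zeta-T)^{-1}=1+T(\zeta-T)^{-1}$. Note that $Rh-h$ is continuous for
every $h\in L^2(\mu)$. Put
\[
F_\zeta=a\,(R\alpha_p)(R\beta_p)+b\,(R\alpha_q)(R\beta_q).
\]
This is analytic in $\zeta$ with values in $L^\infty(\mu)$, and equals
$\sum_j\zeta^{-j}f_j^\omega$ for large $|\zeta|$. Hence $F_\zeta\in V$ for all
$\zeta$. All norms on $V$ are equivalent, so
\begin{equation}
\|F_\zeta\|_\infty\le C\|F_\zeta\|_1 .
\label{eq:norms}
\end{equation}
We contradict this by taking $\zeta=i\eta$ with $\eta\downarrow0$.

For real finitely supported measures $\kappa,\kappa'$ let
$\rho_\kappa=\int\rho_z\,d\kappa(z)$ and
\[
\Gamma(\kappa,\kappa')=\int R\rho_\kappa\,d\kappa'
=\iint\rho\,d\kappa\,d\kappa'
+\int\rho_{\kappa'}\,(i\eta-T)^{-1}\rho_\kappa\,d\mu .
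\]
This form is symmetric. Put $w(\kappa)=\|(i\eta-T)^{-1}\rho_\kappa\|_2$. The
resolvent (Ward) identity gives
$\operatorname{Im}\Gamma(\kappa,\kappa)=-\eta w(\kappa)^2$, so
\begin{equation}
\|R\rho_\kappa\|_2=\eta\,w(\kappa),\qquad
|\Gamma(\kappa,\kappa)|\ge\eta\,w(\kappa)^2 .
\label{eq:ward}
\end{equation}
By the spectral theorem $w(\kappa)$ is nondecreasing as $\eta\downarrow0$, and it
stays bounded only if $\rho_\kappa\in T(L^2(\mu))$. Lemma~\ref{lem:geom}(a)
therefore gives $w_x:=w(\delta_x)\to\infty$ for every $x$.

\emph{Case 1: $b=0$ and $p=(x,\tilde x)$ is a pair of distinct points.} Let
$\kappa_\pm=\delta_{\tilde x}\pm\delta_x$ and $w_\pm=w(\kappa_\pm)$. Up to a
fixed nonzero factor, $F_\zeta$ is the continuous function
$F=(R\rho_{\kappa_-})(R\rho_{\kappa_+})$. The vanishing of all $H_j$ means that
$\Gamma(\kappa_+,\kappa_-)=0$. Since
$\delta_{\tilde x}=(\kappa_++\kappa_-)/2$, \eqref{eq:ward} gives
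\[
|F(\tilde x)|=\tfrac14|\Gamma(\kappa_+,\kappa_+)\Gamma(\kappa_-,\kappa_-)|
\ge\tfrac14\eta^2w_+^2w_-^2,\qquad \|F\|_1\le\eta^2w_+w_- .
\]
Both $w_\pm$ are positive and nondecreasing, and $w_++w_-\ge2w_{\tilde x}$. So
$w_+w_-\to\infty$. As $\mu$ has full support, this contradicts \eqref{eq:norms}.

\emph{Case 2: $p$ and $q$ are unit vectors at $x$ and $y$}, the second term being
absent if $b=0$. At $x$ the function $\alpha_p$ has essential oscillation $2$,
while $R\alpha_p-\alpha_p$, $R\beta_p$ and the whole second term of $F_\zeta$ are
continuous. Hence
$\|F_\zeta\|_\infty\ge|a|\,|R\beta_p(x)|\ge2|a|\eta w_x^2$. In the same way
$\|F_\zeta\|_\infty\ge2|b|\eta w_y^2$. On the other hand $R$ is a contraction on
$L^2(\mu)$, so $\|F_\zeta\|_1\le2\eta(|a|w_x+|b|w_y)$. Since $w_x,w_y\to\infty$,
this again contradicts \eqref{eq:norms}.
\end{proof}

\section{Inverse problem for the manifold}
\label{sec:inverse}

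\begin{mdframed}[linewidth=0.8pt]
\noindent\textbf{Algorithm 1: the reconstruction rule $\mathcal R$.}

\smallskip
\noindent\textit{Input:} a sequence of spectra $(\Lambda^{(t)})$.\\
\textit{Output:} an element of $\fM$, or ``none''.
\begin{enumerate}
\item Call a triple $\cX'\in\fM$, together with a regular sequence $(x'_t)$ in
it, an \emph{explanation} if its distance matrices have the spectra
$\Lambda^{(t)}$ for all large $t$.
\item If there is an explanation and all explanations have isomorphic triples,
return that triple. Otherwise return ``none''.
\end{enumerate}
\end{mdframed}

By Proposition~\ref{prop:regular}, a sample from $\cX\in\fM$ almost surely
explains its own spectra. We must exclude all other triples at once. There are
uncountably many of them, and an explanation may depend on the whole infinite
sample.

\subsection{Following an explanation with few bits}

\begin{lemma}\label{lem:track}
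Let $\varepsilon>0$. There are countably many families of regular sequences, each
with a common underlying manifold, a common bound on the diameter and a starting
time $t_0$, such that every regular sequence belongs, up to isomorphism, to
families with arbitrarily large $t_0$. For each family and all large $N$ the
following holds.

Each member has a \emph{code} in a set of cardinality at most
$e^{\varepsilon N}$. Each code specifies a Borel function $S$ of two consecutive
spectra, with countably many values. If two members $(\rho,(x_i))$ and
$(\hat\rho,(\hat x_i))$ have the same code, if $t_0\le t\le N$, and if they have
the same \emph{symbols} $S(\Lambda^{(u)},\Lambda^{(u+1)})$ for $t_0\le u<t$, then
\[
\|\rho-\hat\rho\|_\infty\le N^{-10},\qquad
\rho(x_i,\hat x_i)\le N^{-10}\quad(i\le t).
\]
\end{lemma}

The idea is to locate each new point roughly by (R1). This decides the missing
signs of its $K$ top coordinates, and (R3) then locates it accurately.

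\begin{proof}
There are countably many diffeomorphism types of closed manifolds. Fix one
manifold of each type, with a background Riemannian metric. A family is specified
by the following data:
\begin{itemize}
\item the manifold, the kind of distance, and the ambient dimension if any;
\item the constants $J,K,\theta,c$ of (R1) and (R3), with $\theta,c$ rational,
and an integer bound for the implied constant in (R4);
\item an integer bound on the bi-Lipschitz constant between $\rho$ and the
background distance;
\item a time $t_0$, large in terms of the above, from which (R1) and (R3) hold;
\item an integer bound on the $C^r$ norm of the metric tensor or of the
embedding, where $r$ is chosen in Step 2.
\end{itemize}
Constants $C$, and implied constants in Steps 1 and 3, depend only on
$J,K,\theta,c$ and the bound on the diameter. In particular $\Psi_t$ is bounded
by $C$ and is $C$-Lipschitz.

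\medskip
\emph{Step 1: how the top eigenfunctions evolve.} Let $t\ge t_0$ and
$y=x_{t+1}$. Let $\Lambda_k,\psi_k$ and $\Lambda_k^+,\psi_k^+$, $k\le K$, be the
top eigenpairs of $M_t$ and $M_{t+1}$, in decreasing order. Put
\[
v=\Psi_t(y),\qquad v^+=\Psi_{t+1}(y),\qquad
P_{kl}=\langle\psi_k^+,\psi_l\rangle_{\nu_t},\qquad
\Phi_t=(\Lambda_k\psi_k)_k=\sum_{i\le t}\rho_{x_i}\Psi_t(x_i).
\]
Then $\|P\|\le(1+1/t)^{1/2}$. On the first $t$ points the eigenvalue equation
reads $(\Lambda_k^+-M_t)\psi_k^+=v_k^+b_y$. Let $\Pi$ be the projection onto the
orthogonal complement of the top eigenvectors of $M_t$. Then
\begin{equation}
(\Lambda_k^+-\Lambda_l)P_{kl}=\frac{\Lambda_l}{t}\,v_k^+v_l,\qquad
\Pi\psi_k^+=v_k^+(\Lambda_k^+-M_t)^{-1}\Pi b_y ,
\label{eq:P}
\end{equation}
where the inverse is taken on the range of $\Pi$. Substituting in the sum that
defines $\Phi_{t+1}$ gives
\begin{equation}
\Phi_{t+1}=P\Phi_t+g,\qquad
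g_k(z)=v_k^+\bigl[\rho(z,y)+b_z^\top(\Lambda_k^+-M_t)^{-1}\Pi b_y\bigr].
\label{eq:update}
\end{equation}
By the gap at $\theta$, the bracket is $O(1)$.

We have $\|M_{t+1}-M_t\oplus0\|=O(\sqrt t)$, so the number of positive top
eigenvalues does not change. By interlacing, positive eigenvalues can only
increase and negative ones can only decrease. Since
$\tr M_{t+1}^2-\tr M_t^2=O(t)$, it follows that $\Lambda_k^+-\Lambda_k=O(1)$.

Now let $t$ be resolved. The $\Lambda_k$ are $t^{1/4}$ apart, so the
$\Lambda_k^+$ are simple, and by \eqref{eq:P}
\begin{equation}
P_{kl}=O\bigl(t^{-1/4}|v_k^+|\,|v_l|\bigr)\quad(k\ne l).
\label{eq:off}
\end{equation}
Also $\|\Pi\psi_k^+\|_{\nu_t}=O(1/t)$ and $\|\psi_k^+\|_{\nu_t}=1+O(1/t)$. Hence
$|P_{kk}|=1+O(t^{-1/2})$. We choose the eigenfunctions recursively in $t$, and
after each resolved time we fix their signs by $P_{kk}>0$. Evaluating
\eqref{eq:update} at $z=y$ gives
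\begin{equation}
v_k^+=\bigl(1+O(t^{-1/4})\bigr)v_k .
\label{eq:vplus}
\end{equation}
By the remark after \eqref{eq:schur}, the absolute values of all entries of
$v,v^+,P$ are functions of $\Lambda^{(t)}$ and $\Lambda^{(t+1)}$. By \eqref{eq:P}
and \eqref{eq:vplus}, their signs are determined by the signs of the $v_k$ and of
the $\Lambda_k$.

\medskip
\emph{Step 2: the code.} Let $B\ge2$ be an integer, to be fixed in Step 3 in
terms of the constants $C$ only. Choose $L$ so large that
$2^{K^2N/L}\sum_{i\le KN/L}\binom Ni\le e^{\varepsilon N/2}$ for large $N$.
Consider the precisions $\eta=N^{-10-iB}$, $i=1,\dots,L$. The intervals
$(\eta,N^B\eta]$ are disjoint. So for one of them there are at most $KN/L$
resolved times $t\in[t_0,N)$ at which some $|v_k|$ lies in the interval. Fix this
$\eta$ and call those times \emph{marked}. The code consists of:
\begin{enumerate}
\item[(i)] the value of $\eta$, and the function $\rho$ up to uniform error
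$\eta$;
\item[(ii)] the points $x_i$ and the vectors $\Psi_{t_0}(x_i)$ for $i\le t_0$, to
precision $\eta$;
\item[(iii)] the set of unresolved times $t\in[t_0,N)$ and, at each of them,
$x_{t+1}$, $v^+$ and $P$ to precision $\eta$;
\item[(iv)] the set of marked times and, at each of them, the signs of
$v_1,\dots,v_K$, with zero counted as positive.
\end{enumerate}
To record an object to precision $\eta$ means to name its cell in a fixed
partition into sets of diameter at most $\eta$.

A bounded subset of $C^r$ on a compact $n$-manifold can be covered by
$\exp(O(\eta^{-n/r}))$ uniform balls of radius $\eta$ \cite{KT}. Within a family,
$\rho$ is a Lipschitz function of the metric tensor or of the embedding, in the
uniform norms. Taking $r=2n(10+LB)$, item (i) has $\exp(O(N^{1/2}))$ possible
values. Items (ii) and (iii) have $\exp(O((1+N^{1-c})\log N))$ values, and item
(iv) has at most $e^{\varepsilon N/2}$. The total is at most $e^{\varepsilon N}$
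for large $N$.

The symbol at time $t$ lists, to precision $\eta$, the top eigenvalues of $T_t$
and $T_{t+1}$, the vector $Q_t(x_{t+1})$ and, if $t$ is resolved, the absolute
values of the entries of $v,v^+,P$. These are Borel functions of the two spectra.
For spectra at which they are undefined we use a dummy symbol.

\medskip
\emph{Step 3: two members with the same code and symbols stay close.} Mark the
quantities of the second member by hats, and put
\[
s_t^2=\frac1t\sum_{i\le t}\rho(x_i,\hat x_i)^2,\qquad
E_t=\frac1t\|\Phi_t-\hat\Phi_t\|_\infty,\qquad
e=\rho(x_{t+1},\hat x_{t+1}).
\]
We prove by induction that $s_t,E_t\le\eta\,t^{B-1}$. At time $t_0$ both are at
most $C\eta$, by (i) and (ii). Assume the bound at a time $t<N$ at which the
symbols agree. Then $\|\Psi_t-\hat\Psi_t\|_\infty\le C(E_t+\eta)$. We claim that
\begin{equation}
e\le C(E_t+\eta),\qquad \|P-\hat P\|+|v^+-\hat v^+|\le C\eta .
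\label{eq:claim}
\end{equation}

At an unresolved time this follows from (iii). Let $t$ be resolved. The functions
$Q_t$ and $\hat Q_t$ differ by at most $C(s_t+\eta)$, and the symbols agree. So
(R1) gives $e\le CN^{3/4}(s_t+\eta)$, and for large $N$
\[
|v-\hat v|\le C(E_t+\eta+e)\le N^B\eta .
\]
Suppose that $v_k$ and $\hat v_k$ have different signs. Then $|v_k|\le N^B\eta$,
and by (iv) the time $t$ is not marked. Hence $|v_k|\le\eta$ and
$|\hat v_k|\le2\eta$. By \eqref{eq:off} and \eqref{eq:vplus}, the entry $v_k^+$
and the off-diagonal entries of $P$ in row and column $k$ are $O(\eta)$, for both
members. All remaining entries have the same signs for the two members, and the
same absolute values up to $\eta$. This proves the second part of
\eqref{eq:claim}, and also that $|v-\hat v|\le C\eta$. Now (R3) gives
\[
c\,e\le|\Psi_t(x_{t+1})-\Psi_t(\hat x_{t+1})|
\le|v-\hat v|+\|\Psi_t-\hat\Psi_t\|_\infty,
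\]
which is the first part.

Next compare the two copies of \eqref{eq:update}. We have
$\|T_t-\hat T_t\|\le2s_t+\eta$ and
\[
t\,(\Lambda_k^+-M_t)^{-1}\Pi=\frac1{2\pi i}\oint_{|w|=\theta}
\frac{(w-T_t)^{-1}}{\Lambda_k^+/t-w}\,dw .
\]
The gap at $\theta$ thus yields $\|g-\hat g\|_\infty\le C(s_t+e+\eta)$. Using
$\|P\|\le(t+1)/t$ and $\|\hat\Phi_t\|_\infty\le Ct$, we obtain
\[
E_{t+1}\le E_t+C\eta+\frac Ct(s_t+e),\qquad s_{t+1}^2\le s_t^2+\frac{e^2}t .
\]
By \eqref{eq:claim} and $B\ge2$, both $E_{t+1}$ and $s_{t+1}$ are at most
$\eta\,t^{B-1}(1+C/t)$, with $C$ independent of $B$. Taking $B\ge C+1$ closes the
induction. Finally $e\le C\eta N^{B-1}\le N^{-10}$ for large $N$.
\end{proof}

\subsection{An explanation also explains the reordered sample}

Let $(x_t)$ now be an i.i.d.\ sample from any bounded metric triple. Primes mark
the quantities of an explanation. Fix $m\ge2$, $J$ and $\gamma>0$, and apply
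Lemma~\ref{lem:track} with $\varepsilon=\frac\gamma2\log(1+m^{-2})$. Here $J$ need
not be the one attached to a family. Let $I_N$ be the set of multiples of $m$ in
$[N/2,N-m]$.

\begin{lemma}\label{lem:swap}
For each family, almost surely, the following holds for all large $N$ and for
every member $(\cX',(x'_t))$ whose spectra agree with those of the sample from
time $t_0$ on. For all but at most $\gamma N$ times $t\in I_N$, and for every
ordered pair $i\ne j$ in $\{1,\dots,m\}$, there are $p,q\in X'$ with
\[
|Q'_t(p)-Q_t(x_{t+i})|\le2N^{-5},\qquad
|Q'_t(p,q)-Q_t(x_{t+i},x_{t+j})|\le2N^{-5}.
\]
\end{lemma}

\begin{proof}
Fix $N$ and a code. For each $t\in I_N$ and each string of symbols for the times
$t_0,\dots,t-1$, choose once and for all a member of the family with that code
and those symbols, if there is one. Let $\hat Q_t$ belong to the member chosen
for the symbols of the sample. Let $W_t\subset X^2$ be the closed set of pairs
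$(x,y)$ for which there are $p,q$ with
\[
|\hat Q_t(p)-Q_t(x)|\le N^{-5},\qquad|\hat Q_t(p,q)-Q_t(x,y)|\le N^{-5}.
\]
Put $W_t=\emptyset$ if no member was chosen. Since there are countably many
strings, $W_t$ depends measurably on $x_1,\dots,x_t$.

Let $A_t$ be the event that $(x_{t+1},x_{t+2})\in W_t$. Let $B_t$ be the event
that $(x_{t+i},x_{t+j})\notin W_t$ for some $i\ne j$ in $\{1,\dots,m\}$. Given
$x_1,\dots,x_t$, if $A_t$ has probability $1-u$ then $B_t$ has probability at
most $m^2u$. So $1_{A_t}(1+m^{-2}1_{B_t})$ has conditional expectation at most
$1$, and the product of these variables over $I_N$ has expectation at most $1$.
By Markov's inequality, the probability that all $A_t$ occur and more than
$\gamma N$ of the $B_t$ occur is at most
$(1+m^{-2})^{-\gamma N}=e^{-2\varepsilon N}$. Sum over the codes and apply the
Borel--Cantelli lemma. Almost surely, for all large $N$, this happens for no
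code.

Now take a member as in the statement, and its code. Its symbols are those of the
sample. By Lemma~\ref{lem:track}, $Q'_t$ and $\hat Q_t$ differ by $O(N^{-10})$
uniformly. Equality of the spectra gives $Q'_t(x'_{t+1})=Q_t(x_{t+1})$ and
$Q'_t(x'_{t+1},x'_{t+2})=Q_t(x_{t+1},x_{t+2})$, so all $A_t$ occur. Hence at most
$\gamma N$ of the $B_t$ occur, which is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

By Proposition~\ref{prop:regular} it is enough to show that, for any metric
triple $\cX$, almost surely every explanation has a triple isomorphic to $\cX$.

If $X$ is unbounded, then almost surely
$Q_{t,0}(x_{t+1})=t^{-1}\sum_{i\le t}\rho(x_{t+1},x_i)^2$ is unbounded in $t$.
Indeed, some fixed ball eventually contains half of the points, while the sample
leaves every ball infinitely often. So there is no explanation.

Let $X$ be bounded. Work on the event of probability one on which the sample
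satisfies (R0), and Lemma~\ref{lem:swap} holds for all $m$, $J$, rational
$\gamma$ and all families. Let $(\cX',(x'_t))$ be any explanation. Fix $m\ge2$, a
rational $\gamma>0$, and a compact set $\cG_0\subset X'^2\setminus\Sigma'$ whose
interior has $\mu'\otimes\mu'$-measure at least $1-\gamma$. Let $\cG$ be a compact
neighbourhood of $\cG_0$ disjoint from $\Sigma'$. Choose $J$ so that the
explanation satisfies (R1), and (R2) for $\cG$. Place the explanation in a family
whose $t_0$ is so large that the spectra agree from $t_0$ on.

Consider a time $t\in I_N$ which is not exceptional in Lemma~\ref{lem:swap} and
for which $(x'_{t+i},x'_{t+j})\in\cG_0$ for all $i\ne j$. Fix $i\ne j$ and put
$x=x_{t+i}$, $y=x_{t+j}$. Apply the lemma to both orders of this pair. We obtain
$p,\tilde q$ and $q,\tilde p$ in $X'$ such that, with errors at most $2N^{-5}$,
\begin{equation}
Q'_t(p)\approx Q_t(x),\quad Q'_t(q)\approx Q_t(y),\quad
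Q'_t(p,\tilde q)\approx Q_t(x,y)\approx Q'_t(\tilde p,q).
\label{eq:four}
\end{equation}
By \eqref{eq:Qexp}, both $Q'_t(p)$ and $Q'_t(\tilde p)$ equal $Q_t(x)+O(1/N)$.
The same is true of $Q'_t(x'_{t+i})$, because
$Q'_{t+i-1}(x'_{t+i})=Q_{t+i-1}(x)$ and a bounded shift of time changes $Q$ by
$O(1/N)$. By (R1), $p$ and $\tilde p$ lie within $O(N^{-1/4})$ of $x'_{t+i}$.
Likewise $q$ and $\tilde q$ lie within $O(N^{-1/4})$ of $x'_{t+j}$.

For large $N$ we may therefore apply (R2) to the last relation in
\eqref{eq:four}. It gives $\rho'(q,\tilde q)=O(N^{-4})$, and hence
$Q'_t(p,q)=Q_t(x,y)+O(N^{-4})$. All three terms on the left of \eqref{eq:square}
now agree in the two spaces up to $O(N^{-4})$. So
$\rho'(p,q)^2=\rho(x,y)^2+O(N^{-3})$, and
\[
\rho'(x'_{t+i},x'_{t+j})=\rho(x_{t+i},x_{t+j})+O(N^{-1/4}).
\]

By Lemma~\ref{lem:swap} and (R0), the times $t\in I_N$ that we have excluded have
upper limiting proportion at most $(2m+m^2)\gamma$. Let $F$ be a bounded
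Lipschitz function of $m\times m$ matrices. Average $F$ over the blocks that
start at the times in $I_N$, and use (R0) for both sequences. This gives
\[
|\E F(M_m)-\E F(M'_m)|\le2(2m+m^2)\,\gamma\,\|F\|_\infty,
\]
where the expectations refer to i.i.d.\ samples from $\mu$ and $\mu'$. As
$\gamma$ is arbitrary, these matrices have the same law for every $m$. By the
Gromov--Vershik theorem $\cX'$ is isomorphic to $\cX$. This proves
Theorem~\ref{thm:main}.

For Corollary~\ref{cor:main}(a), choose for each triple a $\sigma$-compact set of
samples of probability one on which the theorem holds. The images of these two
sets under the map to $(\Lambda^{(t)})_{t\ge t_0}$ are $\sigma$-compact. They are
disjoint, because $\mathcal R$ gives different answers on them. For part (b), an
isometry between subsets of unit spheres preserves inner products, so it extends
to a linear isometry of their spans. \qed

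\section{Discussion}
\label{sec:discussion}

Proposition~\ref{prop:iso} and Theorem~\ref{thm:main} together show where the
geometric information is stored. The limiting eigenvalues do not determine the
triple. Their increments along one growing sample do, although these vanish in
the normalised limit. The finite-size splitting of the multiplets, which
limit-based inference treats as an error, is used in an essential way: it selects
an eigenbasis and makes the individual coordinates $|v_k|$ observable.

The result has three limitations. First, the rule uses the exact spectra of all
large nested matrices. We make no claim about the spectrum of one matrix of fixed
size, or about eigenvalues observed with noise. The noise in the models of
\cite{Halperin} is covered because it is part of the manifold being sampled.
Second, Algorithm~1 is a definition and not a practical procedure, and we prove
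no rate. Third, the theorem does not separate two triples that both lie outside
$\fM$, such as two manifolds with boundary or two fractals.

\section{Summary}
\label{sec:summary}

Let a closed connected $C^\infty$ manifold, with a geodesic distance or an
ambient Euclidean or spherical distance, be sampled with a bounded density of
full support. The eigenvalues of the nested distance matrices of one growing
sample then almost surely determine the manifold, the distance and the measure. A
single rule works for the whole class and almost surely rejects every other
metric triple. This answers Vershik's question for smooth closed manifolds. It
also shows that, from nested spectra, the law of the data in the I-BBS models is
identifiable without a list of candidates and without uniform sampling.

\appendix
\numberwithin{equation}{section}

\section{Geometry of the distance functions}
\label{app:geometry}

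We prove Lemma~\ref{lem:geom}.

(a) Let $h\in L^2(\mu)$. Since $\Sigma_x$ is null, dominated convergence shows
that $Th$ is differentiable at every $x$. The function $\rho_x$ is not
differentiable at $x$. Both are continuous and $\mu$ has full support, so
$Th\ne\rho_x$ in $L^2(\mu)$. If $Th=0$ almost everywhere, then by continuity
$\langle\rho_x,h\rangle_\mu=0$ for all $x$. Thus every $\alpha_p$ is orthogonal
to $\ker T$. As $\alpha_p\ne0$, we get $T\alpha_p\ne0$.

(b) We first claim that for every $x$ and small $\delta$ there is a set $E$ of
volume $O(\delta^{1/3})$ with the following property. For $y\notin E$, all
one-sided directional derivatives of $\rho(\cdot,y)$ along unit vectors on the
ball $B(x,\delta)$ agree, in normal coordinates, with a single linear form up to
$O(\delta^{1/3})$.

For an ambient distance, let $E$ consist of the points within $\delta^{1/2}$ of
$x$, and of $-x$ in the spherical case. For other $y$ the Hessian of
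$\rho(\cdot,y)$ on $B(x,\delta)$ is $O(\delta^{-1/2})$, which proves the claim.

For a geodesic distance put $\tau=\delta^{1/3}$. Let $E$ consist of $B(x,\tau)$
and of the points $y$ for which no minimising geodesic from $x$ remains
minimising for a length $\tau$ beyond $y$. In polar coordinates $E$ has volume
$O(\tau)$. Let $y\notin E$, and let $z$ be the end of such an extension. Suppose
that a minimising geodesic from $x_1\in B(x,\delta)$ arrives at $y$ at an angle
$\vartheta$ to the one from $x$. Cutting the corner at $y$ at scale $\tau/2$, by
hinge comparison, gives
\[
\rho(x_1,y)+\tau-c\,\tau\vartheta^2\ \ge\ \rho(x_1,z)\ \ge\ \rho(x,z)-\delta\ \ge\
\rho(x_1,y)+\tau-2\delta .
\]
So $\vartheta=O(\delta^{1/3})$. Running the geodesic flow backwards from $y$, the
initial directions of the two geodesics differ by $O(\delta^{1/3})$. The first
variation formula now proves the claim.

Divide the pairs at distance at most $\delta/4$ into cells by the position of $x$
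and the direction from $x$ to $\tilde x$, both at scale $\delta/4$. By the claim,
$\alpha_p$ varies by $O(\delta^{1/3})$ within a cell, outside a set of volume
$O(\delta^{1/3})$. Divide the other pairs by the positions of $x$ and $\tilde x$
at scale $\delta^2$. There $\alpha_p$ varies by $O(\delta)$ everywhere. The
number of cells is polynomial in $1/\delta$. Since the density is bounded,
$\delta=c\,t^{-3}$ with a small $c$ gives (b). \qed

\section{Separation by trace increments}
\label{app:separation}

We prove (R1)--(R3). We use a standard moment bound. If $h$ is a bounded function
of $i$ variables, then for every even $q$
\begin{equation}
\Bigl\|\int h\,d(\nu_t-\mu)^{\otimes i}\Bigr\|_{L^q}
\le C_{i,q}\|h\|_\infty\,t^{-i/2}.
\label{eq:Vstat}
\end{equation}
Indeed, we may centre $h$ in each variable. In the expansion of the $q$th moment
a term then vanishes unless every sample index occurs at least twice, which
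leaves $O(t^{iq/2})$ terms.

\begin{lemma}\label{lem:anti}
Let $\Omega$ be a compact set of admissible $\omega$. There are $J$ and a
neighbourhood $\Omega'$ of $\Omega$ such that almost surely, for all large $t$,
the vector $H=(H_0,\dots,H_J)$ satisfies $|H(\omega;\nu_t)|\ge2t^{-3/4}$ for all
$\omega\in\Omega'$ in which $p$ and $q$ are pairs of distinct points.
\end{lemma}

\begin{proof}
Fix an integer $k\ge8C_0+16$. The quantities $H_j(\omega;\mu)$ and
$f_j^\omega\in L^2(\mu)$ are continuous in $\omega$. By Lemma~\ref{lem:rank} and
compactness, there are $J$, $c>0$ and $\Omega'$ such that each $\omega\in\Omega'$
satisfies one of two alternatives. Either $|H(\omega;\mu)|\ge c$, or the
covariance matrix of $f^\omega=(f_0^\omega,\dots,f_J^\omega)$ under $\mu$ has $k$
eigenvalues that are at least $c$.

Fix such an $\omega$. By \eqref{eq:Vstat}, outside an event whose probability
decays faster than any power of $t$, uniformly in $\omega$,
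\[
\Bigl|H(\omega;\nu_t)-H(\omega;\mu)-\int f^\omega\,d(\nu_t-\mu)\Bigr|\le t^{-0.9},
\qquad\Bigl|\int f^\omega\,d(\nu_t-\mu)\Bigr|\le t^{-0.4}.
\]
Under the first alternative this keeps $H(\omega;\nu_t)$ away from zero.

Under the second, project $f^\omega$ onto the $k$ leading eigenvectors of its
covariance. The result is a uniformly bounded random vector with covariance at
least $c$. Its characteristic function has modulus at most $e^{-c'|\xi|^2}$ for
$|\xi|\le c'$. By Esseen's inequality \cite{Esseen}, the probability that a
random vector in $\R^k$ lies in any given unit ball is at most a constant times
the integral of the modulus of its characteristic function over $|\xi|\le c'$.
For a sum of $t$ independent copies this is $O(t^{-k/2})$. A ball of radius
$4t^{1/4}$ therefore has probability $O(t^{-k/4})$. Under either alternative,
\[
\mathbb P\bigl(|H(\omega;\nu_t)|\le3t^{-3/4}\bigr)\le Ct^{-k/4}.
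\]

Divide the $\omega$ into $O(t^{2C_0+1})$ cells, using Lemma~\ref{lem:geom}(b) for
$p$ and $q$ and a mesh $1/t$ for $(a,b)$. Pick one element of $\Omega'$ from each
cell that meets it. By the choice of $k$ and the Borel--Cantelli lemma, almost
surely for large $t$ all these representatives satisfy $|H|>3t^{-3/4}$. The
exceptional set of a cell has measure at most $2/t$. By a binomial tail bound,
almost surely for large $t$, each of these sets contains at most $t^{0.1}$ sample
points. Then $H(\omega;\nu_t)$ varies by $O(t^{-0.9})$ within each cell, and the
lemma follows.
\end{proof}

For (R1) take $\Omega=\{a=1,\ b=0\}$. By \eqref{eq:Qexp}, with $p=(x,\tilde x)$,
\[
Q_t(\tilde x)-Q_t(x)=\rho(x,\tilde x)\bigl(H(\omega;\nu_t)+O(1/t)\bigr).
\]

For (R2) let $\Omega$ consist of all $\omega$ in which $p,q$ are unit vectors
based at a pair in $\cG$. Put $\ell=\rho(x,\tilde x)+\rho(y,\tilde y)$, which we
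may assume positive. By \eqref{eq:Qexp},
\[
Q_t(x,\tilde y)-Q_t(\tilde x,y)=\ell\bigl(H(\omega;\nu_t)+O(1/t)\bigr),
\]
where $p=(x,\tilde x)$, $q=(y,\tilde y)$, $a=-\rho(x,\tilde x)/\ell$ and
$b=\rho(y,\tilde y)/\ell$. A pair with coefficient zero is replaced by any nearby
pair of distinct points. For small $\delta$ we have $\omega\in\Omega'$. It
suffices to treat a countable exhaustion by compact sets $\cG$.

For (R3), Lemma~\ref{lem:geom}(a) and compactness give
$\|T\alpha_p\|_\mu\ge4c_1$ on $\cP$ for some $c_1>0$. Apply \eqref{eq:Vstat} and
the same cells to $\langle\alpha_p,T_t^2\alpha_p\rangle_{\nu_t}$. Almost surely,
for large $t$, we get $\|T_t\alpha_p\|_{\nu_t}\ge2c_1$ for all pairs $p$ of
distinct points. Choose $\theta\in(0,c_1)$ which is not the modulus of an
eigenvalue of $T$. The statements about eigenvalues in (R3) follow from the
convergence of spectra \cite[Thm.~3.1]{KG}. The non-top part of $T_t\alpha_p$ has
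norm at most $\theta$, so its top part has norm at least $c_1$. If $\lambda_k$
are the top eigenvalues of $T_t$, the coordinates of that top part are
$\lambda_k^2\bigl(\psi_k(\tilde x)-\psi_k(x)\bigr)/\rho(x,\tilde x)$. Since the
$|\lambda_k|$ are bounded by the diameter, (R3) follows.

\section{Finite-size splitting of the multiplets}
\label{app:gaps}

We prove (R4). Distinct eigenvalues of $T$ stay apart. So consider one eigenvalue
$\lambda$ with $|\lambda|>\theta$ and multiplicity $h\ge2$, with an orthonormal
basis $\varphi=(\varphi_1,\dots,\varphi_h)^\top$ of continuous eigenfunctions.
Put
\[
Z_t=\int\varphi\varphi^\top d(\nu_t-\mu).
\]

We first reduce to $Z_t$. By \eqref{eq:Vstat} and a net of polynomial size in
$X$, almost surely for large $t$, both $\|Z_t\|$ and
$\|T_t\varphi_a-\lambda\varphi_a\|_\infty$ are $O(t^{-0.45})$, and
\[
\langle\varphi_a,\varphi_b\rangle_{\nu_t}=(I+Z_t)_{ab},\qquad
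\langle\varphi_a,T_t\varphi_b\rangle_{\nu_t}=\lambda(I+2Z_t)_{ab}+O(t^{-0.9}).
\]
Exactly $h$ eigenvalues of $T_t$ tend to $\lambda$, and the others stay at a fixed
distance from it. The span of the $\varphi_a$ is therefore within $O(t^{-0.45})$
of the corresponding invariant subspace. Projecting onto that subspace changes
the inner product and the quadratic form of $T_t$ by $O(t^{-0.9})$. Hence these
$h$ eigenvalues are those of $\lambda(I+Z_t)$, up to $O(t^{-0.9})$.

Let $\operatorname{gap}(Z)$ be the smallest distance between two eigenvalues of
$Z$. It remains to count the times at which
$\operatorname{gap}(\sqrt t\,Z_t)\le Ct^{-1/4}$. The matrix $\sqrt t\,Z_t$
converges in law to a Gaussian matrix $G$ which is nondegenerate on the space
\[
\mathcal Z=\Bigl\{\int\varphi\varphi^\top u\,d\mu:\ u\in L^2(\mu),\
\int u\,d\mu=0\Bigr\}.
\]

Some element of $\mathcal Z$ has simple spectrum. To see this, take an element
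with the largest number of distinct eigenvalues, and suppose that one of them is
multiple. By first-order perturbation theory, every element of $\mathcal Z$
compresses to a scalar on that eigenspace. Two orthonormal vectors in it define
orthonormal functions $\chi_1,\chi_2$ such that $\chi_1\chi_2$ and
$\chi_1^2-\chi_2^2$ are orthogonal to every $u$ of mean zero. These two functions
are then constant. They have mean zero, so they vanish. This forces
$\chi_1=\chi_2=0$, which is impossible.

The discriminant is thus a nonzero polynomial on $\mathcal Z$. A nonzero
polynomial of degree $k$ in a nondegenerate Gaussian vector has modulus below $s$
with probability $O(s^{1/k})$ \cite{CW}. Together with the Gaussian tail of
$\|G\|$, this gives
$\mathbb P(\operatorname{gap}(G)\le3\delta)\le C\delta^{c}$ for some $c>0$.

The function $\operatorname{gap}$ is Lipschitz. Choose a smooth cutoff that
equals $1$ where $\operatorname{gap}\le\delta$, vanishes where
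$\operatorname{gap}\ge3\delta$, and has third derivatives $O(\delta^{-3})$.
Lindeberg's replacement argument gives
\[
\mathbb P\bigl(\operatorname{gap}(\sqrt t\,Z_t)\le\delta\bigr)
\le C\delta^{c}+C\delta^{-3}t^{-1/2}.
\]
Take $\delta=t^{-1/8}$. The expected number of times $t\le N$ at which this event
occurs is $O(N^{1-c_2})$ for some $c_2\in(0,1)$. By Markov's inequality and the
Borel--Cantelli lemma along $N=2^j$, their number is almost surely
$O(N^{1-c_2/2})$. This proves (R4) and completes the proof of
Proposition~\ref{prop:regular}. \qed

\begin{thebibliography}{99}

\bibitem{BC} A.~R. Barron and T.~M. Cover, Minimum complexity density estimation,
\emph{IEEE Trans. Inform. Theory} 37 (1991), 1034--1054.

\bibitem{BBS1} E.~Bogomolny, O.~Bohigas and C.~Schmit, Spectral properties of
distance matrices, \emph{J. Phys. A} 36 (2003), 3595--3616.

\bibitem{BBS2} E.~Bogomolny, O.~Bohigas and C.~Schmit, Distance matrices and
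isometric embeddings, arXiv:0710.2063.

\bibitem{CW} A.~Carbery and J.~Wright, Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001),
233--248.

\bibitem{Esseen} C.~G. Esseen, On the concentration function of a sum of
independent random variables, \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968),
290--308.

\bibitem{FILN} C.~Fefferman, S.~Ivanov, M.~Lassas and H.~Narayanan,
Reconstruction of a Riemannian manifold from noisy intrinsic distances,
\emph{SIAM J. Math. Data Sci.} 2 (2020), 770--808.

\bibitem{Gromov} M.~Gromov, \emph{Metric Structures for Riemannian and
Non-Riemannian Spaces}, Birkh\"auser, 1999, Chapter $3\frac12$.

\bibitem{Halperin} I.~Halperin, I-BBS: Coordinate-free inference of latent
sub-manifolds using random distance matrix theory, arXiv:2606.29675.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, $\varepsilon$-entropy and
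$\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14
(1959), no.~2, 3--86.

\bibitem{KG} V.~Koltchinskii and E.~Gin\'e, Random matrix approximation of
spectra of integral operators, \emph{Bernoulli} 6 (2000), 113--167.

\bibitem{MS} T.~Maci\k{a}\.zek and U.~Smilansky, Can one hear a matrix?
Recovering a real symmetric matrix from its spectral data, arXiv:2106.01819.

\bibitem{SYC} T.~Sauer, J.~A. Yorke and M.~Casdagli, Embedology,
\emph{J. Stat. Phys.} 65 (1991), 579--616.

\bibitem{Vershik} A.~M. Vershik, Random metric spaces and universality,
\emph{Russian Math. Surveys} 59 (2004), 259--295; arXiv:math/0402263.

\bibitem{VP} A.~Vershik and F.~Petrov, Limit spectral measures of matrix
distributions of metric triples, arXiv:2306.14883.

\bibitem{VVZ} A.~M. Vershik, G.~A. Veprev and P.~B. Zatitskii, Dynamics of
metrics in measure spaces and scaling entropy, arXiv:2311.14550.

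\end{thebibliography}

\end{document}
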